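# kNN estimation of the conditional modal curve for Gaussian-dominated spatial functional data: Minimax rates and a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mode of a random curve is defined through small balls, which in infinite dimension contain almost no observations. We show that it can nevertheless be estimated at a polynomial rate, and we determine when. The response is Hilbert-valued. Its conditional laws have densities, bounded above and below, with respect to one unknown Gaussian measure with eigenvalues $O(j^{-2H-1})$. These densities are of Gevrey order $s\ge1$ in the response and uniformly $\varpi$-Hölder in the regressor, and the mode is nondegenerate. The regressor has small-ball probabilities of order $h^\tau$, and the field is absolutely regular at a superpolynomial rate. For $s<1+H$, the minimax rate for the conditional modal curve from $n$ sites is
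$$n^{-\min\{\varpi/(2\varpi+\tau),\ 2H/(4H+1)\}+o(1)}.$$
A polynomial rate remains possible at $s=1+H$. For $s>1+H$ the minimax rate is $\exp\{-(\log n)^{H/(s-1)+o(1)}\}$. The estimator extrapolates $k$ nearest neighbors mean shifts with complex weights.

**Keywords:** $k$ nearest neighbors; spatial functional data analysis; functional response; conditional mode; minimax rate

**Mathematics Subject Classification:** 62G05, 62G20, 62R10, 62C20

## 1. Introduction

The conditional mode is the usual alternative to regression when the conditional law is skewed or has several peaks. Alshahrani et al. [1] estimated it by a $k$ nearest neighbors (kNN) local linear method, for a scalar response and a functional regressor observed on a lattice. They conclude by asking for the case where the response is also a curve, which Tadj [2] had approached with kernels. This article studies how accurately that problem can be solved.

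The modal curve was introduced by Gasser et al. [3]. It was developed by Hall and Heckman [4], Dabo-Niang et al. [5], Ferraty and Vieu [6] and Ciollaro et al. [7]. Their methods count or weight the observations near a candidate curve. Delaigle and Hall [8] work instead with finitely many principal component scores.

The obstacle is that a ball of radius $h$ has Wiener measure at most $\exp(-c/h^2)$, so the nearest observed curve approaches the mode only logarithmically. In functional regression with finite smoothness, logarithmic rates are known to be optimal (Mas [9], Meister [10]). The closest positive result is due to Jirak et al. [11], who obtain polynomial upper bounds for supersmooth regression on a functional covariate. We know of no minimax theory for the modal curve.

We provide one for responses whose conditional laws have smooth densities, bounded above and below, with respect to a common unknown Gaussian measure. Two numbers matter: the regularity $H$ of the curves ($H=1/2$ for Brownian motion) and the Gevrey order $s$ of the density ($s=1$ for analytic densities). Under the hypotheses of Section 3, the findings are as follows.

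- A polynomial rate is attainable if and only if $s\le 1+H$.
- For $s<1+H$, the minimax exponent is the smaller of $2H/(4H+1)$ and the classical exponent $\varpi/(2\varpi+\tau)$ for a scalar conditional mean [12]. It does not depend on $s$, and it drops to zero above the threshold.
- In particular, when $s<1+H$ and $2H\tau\ge\varpi$, the whole modal curve is estimated with the exponent of a scalar conditional mean.

The estimator borrows the mean shift of Fukunaga and Hostetler [13] and the idea of extrapolating in a variance parameter, familiar from SIMEX [14]. It has to overcome two difficulties. (1) Infinitely many variances must be extrapolated to zero together, although the covariance is unknown. (2) The regressor must be localized without multiplying the two costs. We extrapolate each principal component at its own speed, and use a different number of neighbors for each order of the extrapolation.

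Section 2 describes the model and the estimator. Section 3 gives the hypotheses and the results, Section 4 treats examples, and Section 5 concludes. The auxiliary results and the lower bounds are proved in the Appendix.

## 2. Models and estimator

### 2.1. Spatial data and the modal curve

Let $X_{\mathbf i}=(Z_{\mathbf i},W_{\mathbf i})$, $\mathbf i\in\mathbb Z^M$, be a strictly stationary field with the marginal law of $(Z,W)$. The regressor takes values in a semi-metric space $(\mathcal F,d)$, and the response in an infinite-dimensional separable real Hilbert space $\mathcal H$. We observe a rectangle of $n$ sites. Fix $z\in\mathcal F$ and put $\zeta_z(h)=\mathbb P(d(z,Z)\le h)$.

Let $\beta(\mathbf i,\mathcal S)$ be the total variation distance between the joint law of $X_{\mathbf i}$ and $(X_{\mathbf j})_{\mathbf j\in\mathcal S}$ and the product of their laws. Our mixing condition is that, for all finite $\mathcal S$,
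$$\beta(\mathbf i,\mathcal S)\le R\,\mathrm{Card}(\mathcal S)^R\,\Phi(\mathrm{dist}(\mathbf i,\mathcal S)),\tag{2.1}$$
where $R$ is a constant and $\Phi$ decreases faster than every power.

For a positive injective operator $T$, write $\|v\|_T=\|T^{-1/2}v\|$, with value $\infty$ outside the range of $T^{1/2}$. Let $G=N(m,\Lambda)$ be a Gaussian measure on $\mathcal H$ with $\Lambda$ injective. We suppose that
$$\mathbb P(W\in dw\mid Z=z')=f(w\mid z')\,G(dw),\qquad z'\in\mathcal F.\tag{2.2}$$
All of $m$, $\Lambda$ and $f$ are unknown. When $f(\cdot\mid z)$ is positive and continuous, the Gaussian small-ball formula (see [15]) gives
$$\lim_{h\to0}\frac{\mathbb P(\|W-w\|\le h\mid Z=z)}{G(\|\cdot-m\|\le h)}=e^{-\mathcal I(w)},\qquad \mathcal I(w)=\tfrac12\|w-m\|_\Lambda^2-\log f(w\mid z).$$
The *conditional modal curve* $\theta=\theta(z)$ is the minimizer of $\mathcal I$. It is the center of the most probable small balls, so it does not depend on the representation (2.2).

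### 2.2. Methodology

Suppose that the eigenvalues $\lambda_j$ of $\Lambda$ are of order at most $j^{-\alpha}$, and put
$$\alpha=2H+1,\qquad b=2H/\alpha=1-1/\alpha .$$

The idea is the following. A Gaussian weight centered at a curve $x$ can change the variance of the $j$th score from $\lambda_j$ to $\lambda_j(1-t^{l_j})$, where $l_j\approx\log(1/\lambda_j)$. At $t=1$ the weighted law would be the point mass at $x$, which is what we need. The weight is square integrable when $\sum_j|t|^{2l_j}<\infty$, which holds for $|t|<e^{-1/(2\alpha)}$. The formal covariance stays of trace class on the larger disc $|t|<e^{b}$. We therefore estimate on the small disc and continue analytically to $t=1$.

Fix $\eta\in(0,1/2)$. The tuning parameters are integers $L,q\ge1$, a radius $0<r\le\bar r:=e^{-(1+\eta)/(2\alpha)}$, and numbers of neighbors $k_0,\dots,k_L\in\{1,\dots,N-1\}$, with $N$ as in Step 1. The constants $R_0\le R_1$, $R_2$, $n_0$ and $\gamma$ are fixed in the Appendix.

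**Step 1 (batches).** Keep a subgrid of mesh $\lceil n^{\eta/M}\rceil$ with at least $2^{-M}n^{1-\eta}$ sites. Form from it $1+\lceil\log^2n\rceil$ disjoint batches of a common size $N\asymp n^{1-\eta}/\log^2n$.

**Step 2 (principal components).** Let $\hat m$ and $\hat\Lambda$ be the sample mean and covariance of the responses in the first batch. Let $V$ be the span of the eigenvectors of $\hat\Lambda$ with eigenvalue at least $e^{-L}$. Write $P$ for the projection on $V$, $P^\perp=I-P$ and $\hat a=P\hat m$. In the eigenbasis, $S=\hat\Lambda|_V=\mathrm{diag}(\sigma_j)$ with $\sigma_1\ge\sigma_2\ge\cdots$. Put
$$\tilde\sigma_j=\min(\sigma_j,q^{-\alpha}),\qquad l_j=\max\{1,\lceil\log(q^{-\alpha}/\sigma_j)\rceil\},$$
$$\Gamma_0(t)=\mathrm{diag}\big(\tilde\sigma_j(1-t^{l_j})\big),\qquad A(t)=\Gamma_0(t)^{-1}-S^{-1}.$$
Let $\mathcal K=\{\hat a+Su:u\in V,\ \|u\|\le R_1\}$, and let $\Pi$ be the Euclidean projection on $\mathcal K$.

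**Step 3 (extrapolated mean shift).** Given $x\in\mathcal K$, take an unused batch. Let $W_{(1)},W_{(2)},\dots$ be its responses ordered by $d(z,Z_{\mathbf i})$, ties being broken by independent uniform marks. For complex $t$ with $|t|=r$, set
$$\omega_t(v)=e^{-\frac12(v-x)^\top A(t)(v-x)},\qquad \hat Q_k(t)=S\,\Gamma_0(t)^{-1}\frac{\sum_{i\le k}(PW_{(i)}-x)\,\omega_t(PW_{(i)})}{\sum_{i\le k}\omega_t(PW_{(i)})}.$$
We project $\hat Q_k(t)$ on the ball of radius $R_2$, and set it to $0$ if the denominator vanishes. Then define
$$\hat Q(x)=\mathrm{Re}\sum_{l=0}^L\frac1{2\pi \mathrm i}\oint_{|t|=r}\frac{\hat Q_{k_l}(t)}{t^{l+1}}\,dt.\tag{2.3}$$

**Step 4 (ascent).** Let $\mathcal U$ be the finite set of $u\in V$ with $\|u\|\le R_0$, $u_j\in n_0^{-1}\mathbb Z$ for $j\le n_0$, and $u_j=0$ for $j>n_0$. Choose $u^0\in\mathcal U$ maximizing
$$\frac1{n_0}\sum_{i=1}^{n_0}\big\langle u,\hat Q(\hat a+(i/n_0)Su)\big\rangle.\tag{2.4}$$
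Starting from $x_0=\hat a+Su^0$, iterate
$$x_{i+1}=(1-\gamma)x_i+\gamma\{\Pi x_i+\hat Q(\Pi x_i)\}$$
until the batches are exhausted. The estimator is
$$\hat\theta=x_{\rm last}+P^\perp\hat m .$$

## 3. Rates of the kNN estimator

### 3.1. The conditional mode estimator consistency

Fix $H,\tau>0$, $s\ge1$, $\varpi\in(0,1]$, $R\ge2$, $\kappa\in(0,1/4]$ and $\Phi$. Write $\|D^j\psi\|_\infty$ for the supremum of the operator norm of the $j$th Fréchet derivative. Let $\mathcal P$ be the class of fields satisfying the following hypotheses.

- **(A1):** $\zeta_z(h)\ge h^\tau/R$ for $0<h\le1$.
- **(A2):** The mixing condition (2.1) holds.
- **(A3):** The model (2.2) holds with $\lambda_j\le Rj^{-\alpha}$. For all $z'$ and all $j\ge0$,
$$f(\cdot\mid z')\ge1/R,\qquad\|D^jf(\cdot\mid z')\|_\infty\le R^{j+1}(j!)^s .$$
- **(A4):** $\sup_w|f(w\mid z')-f(w\mid z)|\le R\,d(z,z')^\varpi$ for all $z'$.
- **(A5):** $\mathcal I$ has a minimizer $\theta$, and $\mathcal I(w)\ge\mathcal I(\theta)+\kappa\|w-\theta\|_\Lambda^2$ for all $w$.

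**Remark 3.1. Comments on the hypotheses.** The small-ball assumption of [1] forces $\zeta_z(h/2)\ge c\,\zeta_z(h)$ for small $h$, so it implies (A1) for some $\tau$ and $R$. Hypothesis (A2) is stronger than the polynomial strong mixing of [1], but no condition on joint small-ball probabilities is needed. Hypothesis (A3) is the essential restriction. It requires no independence of scores, no known basis, no spectral gaps and no lower bound on the eigenvalues. Hypothesis (A4) is uniform in $w$, as in [1]. Hypothesis (A5) allows other local modes.

Put
$$\rho=\min\Big\{\frac{\varpi}{2\varpi+\tau},\ \frac{2H}{4H+1}\Big\}.$$

**Theorem 3.1.** *The tuning of $\hat\theta$ can be chosen, depending on the parameters of $\mathcal P$ but not on the field, so that $\sup_{\mathcal P}\mathbb P(\|\hat\theta-\theta\|>t_n)\to0$ in each of the following cases, for some $c>0$.*

1. *$s<1+H$ and $t_n=n^{-\rho'}$, for any given $\rho'<\rho$.*
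2. *$s=1+H$ and $t_n=n^{-c}$.*
3. *$s>1+H$ and $t_n=\exp\{-c(\log n)^{H/(s-1)}/\log\log n\}$.*

Below, $c$, $C$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on $M$, $\eta$ and the parameters of $\mathcal P$. They never depend on the tuning parameters or on $\dim V$. All statements are for large $n$, uniformly over $\mathcal P$. Put
$$\varepsilon=e^{-bL},\qquad\delta=\varepsilon^{1-\eta/2},\qquad r_*=e^{(1-\eta)b}.$$

**Proposition 3.1.** *There are constants $c_0,C_0>0$ with the following property. Suppose that $q\to\infty$, $\varepsilon\to0$ and $\varepsilon\ge N^{-2H/(4H+1)}$. Let $J\in\{1,\dots,q\}$ satisfy $\chi:=J^{s-1}q^{-H}\le c_0$, and put*
$$\mathcal E=\varepsilon^{1-\eta}+\sum_{l=0}^L\Big[r_*^{-l}\Big(\frac{k_l}N\Big)^{(1-\eta)\varpi/\tau}+r^{-l}\frac{e^{C_0q}}{\sqrt{k_l}}+r^{-l}q^\alpha e^{C_0r^2q}(C_0\chi)^J\Big].\tag{3.1}$$
*If $\mathcal E\log^3n\to0$, then $\|\hat\theta-\theta\|\le C\mathcal E\log^3n$ with probability tending to one.*

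**Proof of Theorem 3.1.** *Case 1.* Take $r=\bar r$ and
$$q=J=\Big\lceil\frac{\log N}{\sqrt{\log\log N}}\Big\rceil,\qquad L=\Big\lfloor\frac\rho b\log N\Big\rfloor,\qquad k_l=\Big\lceil\frac N2e^{-b(L-l)\tau/\varpi}\Big\rceil .$$
Then $N^{-\rho}\le\varepsilon\lesssim N^{-\rho}$ and $e^{C_0q}=N^{o(1)}$.

The first term in the bracket of (3.1) is $O(\varepsilon^{1-\eta})$. The third is smaller than every negative power of $N$, because $\chi=q^{s-1-H}$ and $q\log q/\log N\to\infty$. The second is at most
$$N^{o(1)}\varepsilon^{-\eta/(4H)}\cdot N^{-1/2}e^{l/(2\alpha)}e^{b\tau(L-l)/(2\varpi)}.$$
The factor after the dot is log-linear in $l$. It equals $N^{-1/2}\varepsilon^{-\tau/(2\varpi)}$ at $l=0$ and $N^{-1/2}\varepsilon^{-1/(4H)}$ at $l=L$. Both values are at most $\varepsilon$, by the definition of $\rho$. Hence
$$\mathcal E\le N^{o(1)}\varepsilon^{1-\eta-\eta/(4H)}.$$
Since $N=n^{1-\eta+o(1)}$, it suffices to take $\eta$ small.

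*Cases 2 and 3.* Take $k_l=\lceil\sqrt N\rceil$ and
$$q=\lfloor c_1\log N\rfloor,\quad J=\lfloor c_2q^{H/(s-1)}\rfloor,\quad r=c_3\sqrt{J/q},\quad L=\Big\lfloor\frac{c_4J}{\log(1/r)}\Big\rfloor .$$
Choose $c_1,\dots,c_4\in(0,1)$ successively small, so that:

- $e^{C_0q}\le N^{1/8}$;
- $\chi\le\min(c_0,e^{-3}/C_0)$;
- $r\le\min(\bar r,1/e)$ and $C_0r^2q\le J$;
- $r^{-L}\le e^{J/16}\le N^{1/16}$ and $\varepsilon\ge N^{-2H/(4H+1)}$.

Then
$$\mathcal E\lesssim e^{-(1-\eta)bL}+L\big(N^{-(1-\eta)\varpi/(2\tau)}+N^{-1/16}+q^\alpha e^{-J}\big)\lesssim e^{-cL}.$$
Finally, $L\asymp\log N$ if $s=1+H$, and $L\asymp(\log N)^{H/(s-1)}/\log\log N$ if $s>1+H$. In both cases the factor $\log^3 n$ is absorbed. ∎

Proposition 3.1 rests on four lemmas, proved in the Appendix. They assume its hypotheses and that the observations in the batches are independent. Let $\bar m$ and $\bar\Lambda$ be the mean and covariance of $W$, and put
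$$a=Pm,\quad\Sigma=P\Lambda|_V,\quad\bar a=P\bar m,\quad\bar\Sigma=P\bar\Lambda|_V,\quad x^*=P\theta,$$
$$B=\Lambda\Sigma^{-1}:V\to\mathcal H,\qquad\Xi=\Lambda-BP\Lambda,\qquad K=\Sigma^{-1}-\bar\Sigma^{-1}.$$

**Lemma 3.1.** *With probability tending to one, the first batch has the following properties.*

(a) *$\sigma_j\lesssim j^{-\alpha}$, the matrices $\Sigma,\bar\Sigma,S$ are comparable up to constants, and*
$$\|S^{-1/2}\bar\Sigma S^{-1/2}-I\|+\|\hat a-\bar a\|_S\lesssim\delta.$$

(b) *$\|B\|+\|K\|+\|\Sigma^{-1}(\bar a-a)\|\lesssim1$ and $\operatorname{tr}\Xi\lesssim\varepsilon$.*

(c) *$\|P^\perp(\theta-\hat m)\|\lesssim\delta$, and $x^*=\bar a+\bar\Sigma u'$ for some $u'$ with $\|u'\|\le R_0$.*

We fix such a first batch. Let $p$ be the Lebesgue density on $V$ of $PW$ given $Z=z$.

**Lemma 3.2.** *The following hold.*

(a) *$\|\nabla\log p(x^*)\|\lesssim\varepsilon$.*

(b) *$\pm D^2\log p\preceq C\Sigma^{-1}$ everywhere, and $-D^2\log p(x)\succeq\kappa\Sigma^{-1}$ when $\|x-x^*\|_\Sigma\le c$.*

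(c) *$\log p(x^*)-\log p(x)\ge\kappa\|x-x^*\|_\Sigma^2-C\varepsilon$ for all $x\in V$.*

**Lemma 3.3.** *For every $x\in\mathcal K$, $\ \mathbb E\|\hat Q(x)-S\nabla\log p(x)\|\lesssim\mathcal E$.*

**Lemma 3.4.** *If every evaluation of $\hat Q$ in Step 4 is within $\mathcal E\log^3n$ of $S\nabla\log p$, then $\|x_{\rm last}-x^*\|\lesssim\mathcal E\log^3n$.*

**Proof of Proposition 3.1.** Apply (2.1) to one site at a time. The law of the retained observations is within $Rn^{R+1}\Phi(n^{\eta/M})=o(1)$ of the product law in total variation, so we may assume independence.

Each evaluation of $\hat Q$ uses a new batch, at a point determined by earlier batches. By Lemma 3.3, Markov's inequality and a union bound, the hypothesis of Lemma 3.4 fails with probability $O(1/\log n)$. Lemmas 3.4 and 3.1(c) complete the proof, since $\delta\le\mathcal E$. ∎

### 3.2. Optimality

**Theorem 3.2.** *Fix a law of $Z$ satisfying (A1). For large $n$ and every estimator $\tilde\theta$, there is an independent field in $\mathcal P$ with this law of $Z$ such that $\mathbb P(\|\tilde\theta-\theta\|\ge t_n)\ge1/3$, in each of the following cases.*

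1. *$t_n=c\,n^{-2H/(4H+1)}$.*
2. *$t_n=c\,n^{-\varpi/(2\varpi+\tau)}$, provided that $\zeta_z(h)\le Rh^\tau$ for $h\le1$.*
3. *$t_n=\exp\{-C(\log n)^{H/(s-1)}\}$, provided that $s>1$.*

*This remains true when $G$ is known and equals $N(0,\mathrm{diag}(j^{-\alpha}))$.*

The proof is in the Appendix. Let $t_n^*$ be the infimum of those $t$ for which some estimator satisfies $\sup_{\mathcal P}\mathbb P(\|\tilde\theta-\theta\|>t)\le1/4$. The two theorems give the following.

**Corollary 3.1.** *Suppose that $\mathcal F$ carries a law with $h^\tau/R\le\zeta_z(h)\le Rh^\tau$ for $h\le1$. Then*
$$t_n^*=n^{-\rho+o(1)}\quad\text{if } s<1+H,\qquad t_n^*=\exp\{-(\log n)^{H/(s-1)+o(1)}\}\quad\text{if } s>1+H.$$
*A polynomial rate is attainable over $\mathcal P$ if and only if $s\le1+H$.*

## 4. Applications

### 4.1. The modal curve without a regressor

Take $Z\equiv z$. Then (A1) holds for every $\tau>0$, so Theorem 3.1 applies with $\rho=2H/(4H+1)$. By Theorem 3.2(1), this is the minimax exponent of the unconditional modal curve under (A2), (A3) and (A5) when $s<1+H$. For curves with the regularity of Brownian motion, the rate is $n^{-1/3+o(1)}$ if $s<3/2$, and it is slower than every power of $n$ if $s>3/2$.

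In practice the modal curve is often selected among the observed curves [6]. No such rule has a polynomial rate. Indeed, take $f\equiv1$, $m=0$ and $\lambda_j=j^{-\alpha}$, and apply (a11) below with $\nu=\lceil10\log n\rceil$. With probability at least $1-1/n$, every observed curve is at distance at least $c(\log n)^{-H}$ from the mode.

### 4.2. A nonlinear model with a functional response

Let $\mathcal H=L^2[0,1]$, and let $G$ be a nondegenerate Gaussian measure with $\lambda_j=O(j^{-2})$. Consider
$$f(w\mid z')\propto\exp\Big\{-\int_0^1U\big(t,z',\langle g_t,w\rangle\big)\,dt\Big\},\qquad\sup_t\|g_t\|<\infty,$$
where $G$, $U$ and the curves $g_t$ are unknown. Suppose that $U$ is real-valued and uniformly $\varpi$-Hölder in $z'$. Suppose also that it has a uniformly bounded holomorphic extension to a strip in its last argument.

Cauchy's estimates along lines give (A3) with $s=1$, and (A4) holds as well, for $R$ large. If (A1) holds with $\tau\ge1$, and (A2) and (A5) hold, then $\theta(z)$ is estimated at every rate $n^{-\rho'}$ with $\rho'<\varpi/(2\varpi+\tau)$.

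## 5. Conclusions

Under (A1)–(A5), the conditional mode of a functional response can be estimated at a polynomial rate exactly when $s\le1+H$. Below this threshold, the minimax exponent is the smaller of a regressor exponent and a response exponent.

The results are asymptotic. The tuning uses the parameters of the class, and we make no claim about performance in small samples. Several questions remain open:

- the exact exponent at $s=1+H$;
- adaptation to $H$, $\tau$ and $\varpi$;
- Gaussian measures that vary with the regressor, and polynomial strong mixing.

## Appendix

We use four known facts.

- **(F1)** [16] The norm of a symmetric multilinear form on a real Hilbert space equals its supremum on the diagonal of the unit ball. Derivatives can therefore be bounded along lines.
- **(F2)** [17] For a function $\psi$ on $\mathbb R$ and $0<j<i$, one has $\|\psi^{(j)}\|_\infty\le2\|\psi\|_\infty^{1-j/i}\|\psi^{(i)}\|_\infty^{j/i}$.
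- **(F3)** [18] Let $Y_1,\dots,Y_N$ be independent copies of a centered vector $Y\in\mathcal H$ with trace-class covariance $\Upsilon$. Suppose that $\|\langle Y,u\rangle\|_{\psi_2}\lesssim\|\langle Y,u\rangle\|_{L^2}$ for all $u$. Then
$$\mathbb E\Big\|\frac1N\sum_iY_i\otimes Y_i-\Upsilon\Big\|\lesssim\sqrt{\frac{\|\Upsilon\|\operatorname{tr}\Upsilon}{N}}+\frac{\operatorname{tr}\Upsilon}N .$$
- **(F4)** (Takagi's factorization [19]) A complex symmetric matrix can be written $\Gamma=TT^\top$ with $\|T\|^2=\|\Gamma\|$ and $\|T\|_{\rm HS}^2=\|\Gamma\|_1$, the trace norm.

### Proof of Lemma 3.1

The law of $W$ is $\bar fG$, where $\bar f=\mathbb Ef(\cdot\mid Z)$ obeys the bounds of (A3). Gaussian integration by parts gives
$$\bar m=m+\Lambda\bar u,\qquad\bar\Lambda=\Lambda+\Lambda\Theta\Lambda,$$
where $\bar u=\int\nabla\bar f\,dG$ and $\Theta=\int D^2\bar f\,dG-\bar u\otimes\bar u$ have norms $O(1)$. Since $1/R\le\bar f\le R$ and a variance is a minimum of second moments,
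$$\Lambda/R\preceq\bar\Lambda\preceq R\Lambda .$$
The first-order condition for $\theta$ reads $\theta=m+\Lambda u^*$, with $u^*=\nabla\log f(\theta\mid z)=O(1)$.

Put $\lambda=e^{-L}\le\varepsilon$ and $T=(\bar\Lambda+\lambda)^{-1/2}$. The vector $Y=T(W-\bar m)$ satisfies the hypothesis of (F3), because $\bar f\le R$ and $\Lambda\preceq R\bar\Lambda$. Its covariance has norm at most one and trace at most
$$\sum_j\min(1,R^2j^{-\alpha}/\lambda)\lesssim\varepsilon^{-1/(2H)}\le N\varepsilon^2 .$$
By (F3) and Markov's inequality, with probability $1-O(\varepsilon/\delta)$,
$$\|T(\hat\Lambda-\bar\Lambda)T\|\le\delta,\qquad\|T(\hat m-\bar m)\|\le\delta.\tag{a1}$$
We work on this event.

(a) We have $\hat\Lambda\preceq2\bar\Lambda+\delta\lambda$ and $\sigma_j\ge\lambda$, so $\sigma_j\le4R^2j^{-\alpha}$. Also $\bar\Lambda+\lambda\preceq2(\hat\Lambda+\lambda)$, and the latter form is at most $4S$ on $V$. Restricting (a1) to $V$ gives $\pm(S-\bar\Sigma)\preceq4\delta S$ and $\|\hat a-\bar a\|_S\le2\delta$. Finally, $\Sigma/R\preceq\bar\Sigma\preceq R\Sigma$.

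(b) Restricting to $V^\perp$ instead gives $\|P^\perp\Lambda P^\perp\|\le4R\lambda$. Now $PB=I$, and
$$\|P^\perp B\|\le\|P^\perp\Lambda^{1/2}\|\,\|\Lambda^{1/2}\Sigma^{-1}\|\le(4R\lambda)^{1/2}\|\Sigma^{-1}\|^{1/2}\lesssim1 .$$
Hence $B$ and $\Sigma^{-1}(\bar a-a)=B^*\bar u$ are bounded.

With $\Theta_V=B^*\Theta B$ we have $\bar\Sigma=\Sigma+\Sigma\Theta_V\Sigma$. The resolvent identity gives $K=\Theta_V-\Theta_V\Sigma\bar\Sigma^{-1}\Sigma\Theta_V$, which is bounded because $\Sigma\bar\Sigma^{-1}\Sigma\preceq R\Sigma$.

Under $G$, the operator $\Xi$ is the conditional covariance given the projection on $V$. Thus $0\preceq\Xi\preceq\Lambda$ and $\Xi\preceq P^\perp\Lambda P^\perp$, so
$$\operatorname{tr}\Xi\le\sum_j\min(Rj^{-\alpha},4R\lambda)\lesssim\lambda^b=\varepsilon .$$

(c) Put $U=\Lambda^{1/2}\Theta\Lambda^{1/2}$. Then $I+U\succeq I/R$, and
$$\Lambda=\bar\Lambda\{I-\Theta\Lambda^{1/2}(I+U)^{-1}\Lambda^{1/2}\}.$$
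Therefore $\|P^\perp\Lambda\|\lesssim\|P^\perp\bar\Lambda\|\le\lambda+\|\hat\Lambda-\bar\Lambda\|\lesssim\delta$. Since $\theta-\bar m=\Lambda(u^*-\bar u)$ and $\|\hat m-\bar m\|\lesssim\delta$, the first claim follows. Also
$$x^*-\bar a=\Sigma B^*(u^*-\bar u)=\bar\Sigma u',\qquad u'=(I-K\Sigma)B^*(u^*-\bar u).$$
We take for $R_0$ a bound on $\|u'\|$. ∎

### Proof of Lemma 3.2

Write $f=f(\cdot\mid z)$ and $w(x)=m+B(x-a)$. For a function $\psi$ on $\mathcal H$, put
$$\psi_V(x)=\mathbb E\,\psi(w(x)+\xi),\qquad\xi\sim N(0,\Xi).$$
The image of $\psi G$ under $P$ is $\psi_VN(a,\Sigma)$, and $\|D^j\psi_V\|_\infty\le\|B\|^j\|D^j\psi\|_\infty$. With $g=f_V$,
$$\nabla\log p(x)=\Sigma^{-1}(a-x)+\nabla\log g(x).\tag{a2}$$

Since $\xi$ is centered and $\mathbb E\|\xi\|^2\lesssim\varepsilon$, the function $g-f\circ w$ and its first two derivatives are uniformly $O(\varepsilon)$. Moreover $\|Bv\|_\Lambda=\|v\|_\Sigma$. Thus
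$$-\log p=\mathcal I\circ w+\text{constant}+O(\varepsilon),\tag{a3}$$
where the first two derivatives of the remainder are also $O(\varepsilon)$.

Next, $\theta-w(x^*)=\Xi u^*$ has norm $O(\varepsilon)$. It is orthogonal to $BV$ for $\|\cdot\|_\Lambda$, because $P\Xi=0$.

Part (a) follows from (a3) and
$$\nabla(\mathcal I\circ w)(x^*)=B^*\{\nabla\log f(\theta)-\nabla\log f(w(x^*))\}=O(\varepsilon).$$

The first claim of (b) follows from (a2), since $D^2\log g$ and $\Sigma$ are bounded. By (A5), $\|v\|_\Lambda^2-D^2\log f(\theta)[v,v]\ge2\kappa\|v\|_\Lambda^2$. As $D^2\log f$ is Lipschitz, (a3) gives
$$-D^2\log p(x)\succeq(2\kappa-C\|w(x)-\theta\|-C\varepsilon)\,\Sigma^{-1}.$$
This proves the second claim, because $\|w(x)-\theta\|\lesssim\|x-x^*\|_\Sigma+\varepsilon$.

For (c), orthogonality gives $\|w(x)-\theta\|_\Lambda\ge\|x-x^*\|_\Sigma$ and $\|w(x^*)-m\|_\Lambda\le\|\theta-m\|_\Lambda$. The second inequality yields $\mathcal I(w(x^*))\le\mathcal I(\theta)+C\varepsilon$. Now use (A5) and (a3). ∎

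### Proof of Lemma 3.3

Fix $x=\hat a+Su\in\mathcal K$, and put $y=\Sigma^{-1}(a-x)$ and $F=\Sigma^{-1}-S^{-1}$. We have
$$y=-\bar\Sigma^{-1}(x-\bar a)-K(x-\bar a)-\Sigma^{-1}(\bar a-a).\tag{a4}$$
By Lemma 3.1, $\bar\Sigma^{-1}=S^{-1/2}(I+E)S^{-1/2}$ with $\|E\|\lesssim\delta$. Therefore
$$F=K+S^{-1/2}ES^{-1/2},\qquad y=O(1)+S^{-1/2}O(\delta).\tag{a5}$$

**The neighbors.** Fix $k<N$. Let $h_k$ be the distance from $z$ to its $(k+1)$th neighbor, and condition on this distance and its mark. The first $k$ responses, in random order, are then independent with law $\tilde fG$. Here $\tilde f$ is an average of the $f(\cdot\mid z')$ with $d(z,z')\le h_k$. It obeys (A3), and $\|\tilde f-f\|_\infty\le R\min(h_k,1)^\varpi$.

Put $\Delta=\min(h_k,1)^{(1-\eta)\varpi}$. Applying (F1) and (F2) with $i=j\lceil1/\eta\rceil$ gives
$$\|D^j(\tilde f-f)\|_\infty\le\Delta\,C^{j+1}(j!)^s .$$
Define $[\psi]=\sup_j\|D^j\psi\|_\infty/\{C_1^j(j!)^s\}$ for a large constant $C_1$. Then $\tilde g=\tilde f_V$ satisfies
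$$1/R\le\tilde g\le R,\qquad[\tilde g]+[g]\lesssim1,\qquad[\tilde g-g]\lesssim\Delta.$$

By (A1) and the binomial Chernoff bound, $\mathbb P(h_k>h)\le e^{-Nh^\tau/(8R)}$ when $2Rk/N\le h^\tau\le1$. Integration gives
$$\mathbb E\Delta\lesssim(k/N)^{(1-\eta)\varpi/\tau}.\tag{a6}$$

**Continuation of the covariance.** By construction and Lemma 3.1(a),
$$1\le l_j\le L,\qquad\tilde\sigma_j\le q^{-\alpha}e^{1-l_j},\qquad\mathrm{Card}\{j:l_j\le l\}\lesssim qe^{l/\alpha}.$$
Put $\Omega=\mathrm{diag}(\tilde\sigma_jr_*^{l_j})$. Summing geometric series gives
$$\|\Omega\|\lesssim q^{-\alpha},\quad\operatorname{tr}\Omega\lesssim q^{-2H},\quad\delta\|S^{-1}\Omega\|\le\varepsilon^{\eta/2},\quad\sum_jr^{2l_j}\lesssim r^2q.\tag{a7}$$
With (a5), this yields
$$\|\Omega^{1/2}F\Omega^{1/2}\|\to0,\qquad\|SF\Omega^{1/2}\|+\|\Omega^{1/2}y\|+\|S^{1/2}y\|\lesssim1 .$$

For $|t|\le r_*$, the entries of $\Gamma_0(t)$ are at most twice those of $\Omega$ in modulus. A Neumann series therefore shows that
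$$\Gamma(t):=\Gamma_0(t)\{I+F\Gamma_0(t)\}^{-1}=\Omega^{1/2}\tilde\Gamma(t)\Omega^{1/2},\qquad\|\tilde\Gamma(t)\|\le4,$$
is symmetric and holomorphic on this disc. It satisfies $\Gamma(1)=0$ and
$$\|\Gamma\|\lesssim q^{-\alpha},\quad\|\Gamma\|_1\lesssim q^{-2H},\quad\|\Gamma y\|\lesssim q^{-H},\quad\|S(I-F\Gamma)\|+\|S(I-F\Gamma)y\|\lesssim1 .$$
On $|t|=r$ we have $\Gamma=(\Sigma^{-1}+A)^{-1}$ and $\Gamma_0^{-1}\Gamma=I-F\Gamma$.

**A holomorphic mean shift.** Write $\Gamma(t)=TT^\top$ as in (F4), and let $\xi$ be a real standard normal vector. For a polynomial $\pi$ on $V$, extended to complex arguments, put
$$\langle\pi\rangle_t=\mathbb E\,\pi(x+\Gamma(t)y+T\xi).$$
By Wick's formula this is a polynomial in the entries of $\Gamma(t)$, so it is holomorphic in $t$. Gaussian concentration gives, for $1\le j\le q+2$,
$$(\mathbb E\|\Gamma y+T\xi\|^j)^{1/j}\le\|\Gamma y\|+\|T\|_{\rm HS}+C\sqrt j\,\|T\|\lesssim q^{-H}.\tag{a8}$$

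Let $\psi_J$ be the Taylor polynomial of $\psi$ at $x$ of degree $J$. Complexification multiplies the norm of a $j$-linear form by at most $2^j$, and $(j!)^{s-1}\le J^{(s-1)j}$ for $j\le J$. Hence
$$|\langle\psi_J\rangle_t-\psi(x)|\le[\psi]\sum_{j\ge1}(C\chi)^j,\qquad\|\langle\nabla\psi_J\rangle_t\|\lesssim[\psi]\sum_{j\ge0}(j+1)^s(C\chi)^j .$$
Choose $c_0$ so small that these series are bounded and $|\langle\psi_J\rangle_t|\ge1/(2R)$ for $\psi\in\{g,\tilde g\}$. For these two functions define
$$Q_\psi(t)=S\{I-F\Gamma(t)\}\Big(y+\frac{\langle\nabla\psi_J\rangle_t}{\langle\psi_J\rangle_t}\Big).$$
They are holomorphic on $|t|\le r_*$. Applying the preceding bounds also to $\tilde g-g$, and using (a2), we obtain
$$\|Q_\psi\|\lesssim1,\qquad\|Q_{\tilde g}-Q_g\|\lesssim\Delta,\qquad Q_g(1)=S\nabla\log p(x).\tag{a9}$$
We take for $R_2$ the constant in the first bound.

**The weights.** Let $|t|=r$, $\tilde S=\mathrm{diag}(\tilde\sigma_j)$ and $\iota\in\{1,2\}$. We have $\mathrm{Re}(1-t^{l})^{-1}\ge1/(1+\bar r)>1/2$ and $\tilde S\preceq S$. Also $\|\tilde S^{1/2}F\tilde S^{1/2}\|\to0$, because $\tilde S\preceq\Omega$. Thus
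$$\Gamma_\iota^{-1}:=\Sigma^{-1}+\iota\,\mathrm{Re}A=F+\iota\,\mathrm{Re}\,\Gamma_0^{-1}-(\iota-1)S^{-1}\succeq c\,\tilde S^{-1}.$$

Let $\mathbb E_0$ denote expectation for $X\sim N(a,\Sigma)$. For $A'\in\{A,\mathrm{Re}A,2\mathrm{Re}A\}$,
$$\big|\mathbb E_0e^{-\frac12(X-x)^\top A'(X-x)}\big|=|\det(I+\Sigma A')|^{-1/2}\,\big|e^{-\frac12y^\top\Sigma y+\frac12y^\top(\Sigma^{-1}+A')^{-1}y}\big| .$$
The last exponent is $O(1)$, since $\mathrm{Re}(\Sigma^{-1}+A')\succeq cS^{-1}$ and $\|S^{1/2}y\|\lesssim1$.

As $|\tilde\sigma_j\,\mathrm{Im}A_{jj}|\lesssim r^{l_j}$, (a7) gives
$$\frac{\mathbb E_0|\omega_t|}{|\mathbb E_0\omega_t|}\lesssim\big|\det\big(I+\mathrm i\,\Gamma_1^{1/2}(\mathrm{Im}A)\Gamma_1^{1/2}\big)\big|^{1/2}\le e^{\frac14\|\Gamma_1^{1/2}(\mathrm{Im}A)\Gamma_1^{1/2}\|_{\rm HS}^2}\le e^{Cr^2q}.$$

Next put $\vartheta_j=\sigma_j\mathrm{Re}A_{jj}$, and let $\vartheta_j'$ be the eigenvalues of $\Sigma^{1/2}(\mathrm{Re}A)\Sigma^{1/2}$. The bound on $\Gamma_2^{-1}$ gives $1+2\vartheta_j'\ge c$. Since $\Sigma\preceq CS$, the ordered $|\vartheta_j'|$ are at most $C$ times the ordered $|\vartheta_j|$.

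If $\sigma_j\le q^{-\alpha}$, then $|\vartheta_j|\lesssim r^{l_j}$. Otherwise $j\le Cq$ and $|\vartheta_j|\lesssim(Cq/j)^\alpha$. Consequently
$$\frac{\mathbb E_0|\omega_t|^2}{(\mathbb E_0|\omega_t|)^2}\lesssim\prod_j\Big(1+\frac{\vartheta_j'^2}{1+2\vartheta_j'}\Big)^{1/2}\le\prod_j(1+C\vartheta_j^2)^{1/2}\le e^{Cq}.$$

Under the law proportional to $|\omega_t|^\iota N(a,\Sigma)$, the vector $X-x$ is normal with mean $\Gamma_\iota y$ and covariance $\Gamma_\iota\preceq C\tilde S$. It therefore obeys the moment bound in (a8).

**The sampling error.** For $|t|=r$, put
$$U=\frac{\mathbb E_0[(1,X-x)\,\tilde g_J(X)\,\omega_t(X)]}{\mathbb E_0\omega_t},\qquad\hat U=\frac{\sum_{i\le k}(1,PW_{(i)}-x)\,\omega_t(PW_{(i)})}{k\,\mathbb E_0\omega_t}.$$
The measure $\omega_tN(a,\Sigma)/\mathbb E_0\omega_t$ is the complex Gaussian measure with mean $x+\Gamma y$ and covariance $\Gamma$. Its polynomial moments are given by $\langle\cdot\rangle_t$. Integration by parts yields
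$$U=(U_0,U_1)=\Big(\langle\tilde g_J\rangle_t,\ \Gamma\{y\langle\tilde g_J\rangle_t+\langle\nabla\tilde g_J\rangle_t\}\Big).$$
So $Q_{\tilde g}(t)=S\Gamma_0^{-1}U_1/U_0$, with $|U_0|\ge1/(2R)$ and $\|U_1\|\lesssim1$.

The conditional mean of $\hat U$ is $U$ with $\tilde g$ in place of $\tilde g_J$. Taylor's formula gives
$$|\tilde g-\tilde g_J|(v)\le C^{J+1}((J+1)!)^{s-1}\|v-x\|^{J+1}.$$
We bound the bias of $\hat U$ with the first weight ratio, and its variance with both ratios and $\tilde g\le R$. Conditionally on $h_k$ and its mark, this gives
$$\mathbb E\|\hat U-U\|\lesssim e^{Cr^2q}(C\chi)^J+e^{Cq}k^{-1/2}.$$

Now $\|S\Gamma_0^{-1}\|\lesssim q^\alpha$. If $\|\hat U-U\|\le1/(4R)$, it follows that $\|\hat Q_k-Q_{\tilde g}\|\lesssim q^\alpha\|\hat U-U\|$. Otherwise the same inequality holds because both vectors have norm at most $R_2$. Hence, for a suitable $C_0$,
$$\mathbb E\|\hat Q_k(t)-Q_{\tilde g}(t)\|\lesssim e^{C_0q}k^{-1/2}+q^\alpha e^{C_0r^2q}(C_0\chi)^J,\qquad|t|=r.\tag{a10}$$

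**Summation.** Write $Q_\psi(t)=\sum_l\mathbf c_l(\psi)t^l$. By (a9) and Cauchy's estimates,
$$S\nabla\log p(x)=\sum_{l\ge0}\mathbf c_l(g),\qquad\|\mathbf c_l(g)\|\lesssim r_*^{-l},\qquad\|\mathbf c_l(\tilde g)-\mathbf c_l(g)\|\lesssim\Delta r_*^{-l}.$$
The terms with $l>L$ contribute $O(r_*^{-L})=O(\varepsilon^{1-\eta})$.

For $l\le L$, take $k=k_l$. The expected distance between the $l$th integral in (2.3) and $\mathbf c_l(\tilde g)$ is at most $r^{-l}$ times the bound (a10). Adding these errors and using (a6) gives $O(\mathcal E)$. ∎

### Proof of Lemma 3.4

Put $\bar{\mathcal E}=\mathcal E\log^3n$, so that $\delta=o(\bar{\mathcal E})$. By (a2) and (a4),
$$\mu(x):=x+\bar\Sigma\nabla\log p(x)=\bar a+\bar\Sigma\varphi(x),$$
where $\varphi(x)=\nabla\log g(x)-K(x-\bar a)-\Sigma^{-1}(\bar a-a)$. The map $\varphi$ is $C$-Lipschitz and $\|\varphi(x^*)\|\lesssim1$. Choose $R_1\ge R_0$ such that $\|\varphi(x)\|\le R_1$ whenever $\|x-x^*\|\le1$.

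By Lemma 3.1(a), for $\|u\|\le R_1$ the points $\hat a+Su$ and $\bar a+\bar\Sigma u$ are $O(\delta)$ apart in $\|\cdot\|_\Sigma$. By (a2) and (a5), $\|(S-\bar\Sigma)\nabla\log p\|\lesssim\delta$ on $\mathcal K$. So every evaluation satisfies $\|x+\hat Q(x)-\mu(x)\|\le2\bar{\mathcal E}$.

**The starting point.** The quantity (2.4) approximates a Riemann sum for
$$\log p(\hat a+Su)-\log p(\hat a)=\int_0^1\langle u,S\nabla\log p(\hat a+tSu)\rangle\,dt.$$
By Lemma 3.2(b), the total error is $O(1/n_0+\bar{\mathcal E})$.

Round the first $n_0$ coordinates of $u'$ toward zero and drop the others. This gives $u\in\mathcal U$ with $\|S^{1/2}(u-u')\|^2\lesssim1/n_0$. By Lemma 3.2(a) and (b),
$$\log p(\hat a+Su)\ge\log p(x^*)-C(1/n_0+\delta).$$
The choice of $u^0$ and Lemma 3.2(c) now give $\|x_0-x^*\|_\Sigma^2\lesssim1/n_0+\bar{\mathcal E}$.

**The iteration.** Let $\mathcal B$ be a $\|\cdot\|_{\bar\Sigma}$-ball about $x^*$ of small constant radius. We take it inside the region of Lemma 3.2(b) and inside the Euclidean ball of radius $1/2$ about $x^*$.

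For a small constant $\gamma$, Lemma 3.2 shows that $\Psi(v)=v+\gamma\bar\Sigma\nabla\log p(v)$ is $(1-c\gamma)$-Lipschitz on $\mathcal B$ for $\|\cdot\|_{\bar\Sigma}$. It also shows that $\|\Psi(x^*)-x^*\|_{\bar\Sigma}\lesssim\gamma\varepsilon$.

Define
$$v_0=\bar a+\bar\Sigma u^0,\qquad v_{i+1}=(1-\gamma)v_i+\gamma\mu(\Pi x_i).$$
By induction, $\|x_i-v_i\|\le2\bar{\mathcal E}$ for all $i$. We claim that every $v_i$ lies both in $\mathcal B$ and in $\bar{\mathcal K}=\{\bar a+\bar\Sigma u:\|u\|\le R_1\}$. This holds for $i=0$ if the constant $n_0$ is large.

Suppose that it holds for $i$. Then $v_i$ is within $O(\delta)$ of $\mathcal K$, so $\|\Pi x_i-v_i\|\le3\bar{\mathcal E}$ and $\|\Pi x_i-x^*\|\le1$. Thus $\mu(\Pi x_i)\in\bar{\mathcal K}$, and $v_{i+1}\in\bar{\mathcal K}$ by convexity. Moreover
$$v_{i+1}=\Psi(v_i)+\gamma\bar\Sigma\{\varphi(\Pi x_i)-\varphi(v_i)\},$$
and hence
$$\|v_{i+1}-x^*\|_{\bar\Sigma}\le(1-c\gamma)\|v_i-x^*\|_{\bar\Sigma}+C\gamma\bar{\mathcal E}.$$
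Since $\bar{\mathcal E}\to0$, this proves the claim for $i+1$.

The starting point uses a bounded number of batches, so there are at least $\frac12\log^2n$ iterations. Therefore
$$\|x_{\rm last}-x^*\|\lesssim\bar{\mathcal E}+e^{-c\log^2n}\lesssim\bar{\mathcal E}.\qquad∎$$

### Proof of Theorem 3.2

Let $G=N(0,\mathrm{diag}(j^{-\alpha}))$ in an orthonormal basis $(e_j)$, and write $w_1=\langle w,e_1\rangle$. We compare two independent fields, with conditional densities
$$f_0\equiv1,\qquad f_1(w\mid z')=1+c'\upsilon(z')\sin(w_1)\,\psi(w).$$
Here $c'\le1/2$ is a small constant, and $\upsilon$ and $\psi$ will satisfy:

- $0\le\upsilon\le1$ and $|\upsilon(z')-\upsilon(z)|\le d(z,z')^\varpi$;
- $\psi$ is even in $w_1$, and $\|D^j\psi\|_\infty\le(j!)^s$ for all $j\ge0$;
- $\mathbb E\upsilon(Z)^2\int\psi^2dG\le1/n$.

By symmetry, $f_1$ is a conditional density. Leibniz's rule bounds the $j$th derivative of $\sin(w_1)\psi$ by $e(j!)^s$. For small $c'$, hypotheses (A3) and (A4) therefore hold, and $\|D^2\log f_1\|_\infty\le1/2$. As $\|v\|\le\|v\|_\Lambda$, the functional $\mathcal I$ is $\frac12$-strongly convex for $\|\cdot\|_\Lambda$, which gives (A5). So both fields belong to $\mathcal P$.

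Their modes are $\theta_0=0$ and $\theta_1=\Lambda\nabla\log f_1(\theta_1\mid z)$. Hence
$$\tfrac32\|\theta_1\|\ge\|\Lambda\nabla\log f_1(0\mid z)\|=c'\upsilon(z)|\psi(0)| .$$
The $\chi^2$ divergence between the two samples is at most $e^{1/4}-1$, so their total variation distance is below $1/3$. Under one of the two laws, any estimator then errs by at least $c'\upsilon(z)|\psi(0)|/3$ with probability at least $1/3$. It remains to choose $\upsilon$ and $\psi$.

**Case 1.** Take $\upsilon\equiv1$ and $\nu=\lceil n^{1/(4H+1)}\rceil$. Let $P_\nu$ project on the span of $e_{\nu+1},\dots,e_{2\nu}$, and put
$$\psi(w)=e^{-\|P_\nu w\|^2/2}-\int e^{-\|P_\nu v\|^2/2}\,G(dv).$$
The $j$th derivative of $e^{-x^2/2}$ is bounded by $j!$, so (F1) gives the required derivative bounds. Since $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$,
$$\int\psi^2dG\le\tfrac12\sum_{\nu<j\le2\nu}j^{-2\alpha}\le\nu^{-4H-1}\le1/n .$$
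Finally,
$$\psi(0)=1-\prod_{\nu<j\le2\nu}(1+j^{-\alpha})^{-1/2}\ge c\,\nu^{-2H}.$$

**Case 2.** Take $\psi\equiv1$ and $\upsilon(z')=(h^\varpi-d(z,z')^\varpi)_+$, with $h=(Rn)^{-1/(2\varpi+\tau)}$. Then $\mathbb E\upsilon(Z)^2\le Rh^{2\varpi+\tau}=1/n$ and $\upsilon(z)=h^\varpi$.

**Case 3.** For an integer $\nu\ge1$ and $h=\nu^{-H}/2$, the exponential Markov inequality gives
$$G(\|w\|\le h)\le e^{\nu^\alpha h^2/2}\prod_{j\le\nu}(1+\nu^\alpha j^{-\alpha})^{-1/2}\le e^{\nu/8}2^{-\nu/2}\le e^{-\nu/5}.\tag{a11}$$
Take $\nu=\lceil5\log n\rceil$, $\upsilon\equiv1$ and $\varsigma=1/(s-1)$. With $u(w)=(h^2-\|w\|^2)/h$, define
$$\psi(w)=\exp\{-C_2\,u(w)^{-\varsigma}\}\ \text{ for }\|w\|<h,\qquad\psi(w)=0\ \text{ otherwise}.$$
This function is smooth, and $\int\psi^2dG\le1/n$ by (a11).

Fix $\|w\|<h$ and a unit vector $v$, and write $u=u(w)\le h$. For complex $t$ with $|t|\le c''u$, where $c''<1/3$, the polynomial $t\mapsto u(w+tv)$ differs from $u$ by at most $3c''u$. If $c''=c''(s)$ is small, then $\mathrm{Re}\,u(w+tv)^{-\varsigma}\ge u^{-\varsigma}/2$ on this disc. Cauchy's estimate and (F1) give
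$$\|D^j\psi(w)\|\le j!\,(c''u)^{-j}e^{-C_2u^{-\varsigma}/2}.$$
For all $x>0$ we have $x^j\le(j!)^{s-1}e^{(s-1)x^\varsigma}$. Choosing $C_2=2(s-1)(c'')^{-\varsigma}$ therefore gives $\|D^j\psi\|_\infty\le(j!)^s$. Finally,
$$\psi(0)=e^{-C_2h^{-\varsigma}}\ge\exp\{-C(\log n)^{H/(s-1)}\}.\qquad∎$$
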